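# Sharp Passage Times Through Bottlenecks for Extent-Compatible Control Barrier Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** An extent-compatible control barrier function (Ec-CBF) keeps the whole body of a robot inside a safe set by imposing a barrier inequality at every point of that set. We ask how long these inequalities force the robot to spend in a gap that it clears by a margin $\varepsilon$. We answer this to leading order as $\varepsilon\to0$, for smooth driftless systems at an isolated bottleneck with finitely many nondegenerate contacts, under rank and actuation conditions and with a sufficiently steep second gain. If the first gain has slope $a$ at zero and the gap opens quadratically, the least time is $(\kappa/a)\log(1/\varepsilon)$. The constant $\kappa>1$ is determined by the contact geometry and the directions of actuation. If the gap opens to order $2\nu\ge4$ and the robot is fully actuated, the least time is an explicit multiple of $\varepsilon^{-(\nu-1)/(2\nu)}$. Constraints at the closest points alone need only $(1/a)\log(1/\varepsilon)$ in both cases. The lower bounds come from representing the state as a point of hyperbolic space. When the numbers of states, inputs and contacts agree, and the nominal input points through the gap, the minimally invasive controller attains the least time.

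## I. Introduction

A main reason to model the shape of a robot accurately is to let it use spaces into which it barely fits. A safety filter that admits such a space is useful only if it also lets the robot through in reasonable time.

Control barrier functions (CBFs) enforce safety through a linear constraint on the input of a nominal controller [1]. Srinivasan, Abate, Nilsson and Coogan [2] extended them to systems with a volume, or *extent*. Their Ec-CBF imposes one constraint for each point of the safe set, so neither the set of safe configurations nor the closest points of the wall have to be computed. Cohen, Ong, Mestres and Ames [3] have since studied invariance, continuity and finite reduction for general infinite families of constraints. Other methods constrain the distance between body and obstacle directly [4], [5].

In this paper, we determine what the Ec-CBF costs in time. Consider an isolated bottleneck, in the sense of Definition 1 below, where the best clearance at position $\sigma$ is $\varepsilon+\frac12\sigma^{2\nu}$. For a driftless system with a steep enough second gain, we prove that the least passage time over all admissible inputs is

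$$
T_\varepsilon\sim\frac{\kappa}{a}\,I_\nu(\varepsilon),\qquad I_\nu(\varepsilon):=\int_{-1}^{1}\frac{ds}{\sqrt{2\varepsilon+s^{2\nu}}}, \tag{1}
$$

with an explicit constant $\kappa$. Here

$$
I_1\sim\log\frac1\varepsilon,\qquad I_\nu\sim(2\varepsilon)^{-\frac{\nu-1}{2\nu}}\int_{\mathbb R}\frac{ds}{\sqrt{1+s^{2\nu}}}\quad(\nu\ge2).
$$

The case $\nu=1$ allows nonholonomic robots that can drive directly through the gap, while $\nu\ge2$ assumes full actuation. For a disc of radius $r$ between round posts of radius $R$, we find $\kappa=\sqrt{1+R/r}$. No choice of the functions describing the body and the wall changes this number.

We note some related observations. Arslan and Atanasov [6] observe that the velocities allowed by pointwise obstacle constraints become more conservative as the barrier becomes more convex. Smoothing a minimum of barriers can close a gap altogether [7], and a limited actuation budget makes the corridor traversal time of a robot collective diverge [8]. In (1) the gap stays open and the input bound plays no role. To our knowledge, no earlier work gives passage times for the Ec-CBF constraint. We borrow the second-order form of an equilibrium grasp from Rimon and Burdick [9], and the kinematics of contact points from Montana [10]. The expression of hyperbolic distance as a supremum over boundary points is classical and underlies the Apollonian metric [11].

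Section II recalls the Ec-CBF constraint. Section III defines bottlenecks and proves the lower bound. Section IV proves the matching upper bound and treats the quadratic program (QP) controller. Section V computes two case studies, and Section VI concludes.

## II. Mathematical Background

Consider the driftless system

$$
\dot x=g(x)u,\qquad x\in\mathcal D\subset\mathbb R^n,\quad u\in\mathbb R^m,\quad\|u\|\le M, \tag{2}
$$

where $\mathcal D$ is a closed ball about $0$, $M>0$, and $g$ is smooth with full column rank. The *safe set* $\mathcal C=\{y\in\mathbb R^d\mid h(y)\ge0\}$ is compact, $h$ is smooth, and $\nabla h\ne0$ wherever $h=0$. We call $\partial\mathcal C$ the *wall*. A smooth *extent function* $E$ describes the body $\{y\mid E(x,y)\le0\}$. We open a margin by shrinking the body slightly, replacing $E$ with $E_\varepsilon=E+\varepsilon$, where $0<\varepsilon\le1$.

The Ec-CBF constraint of [2] is

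$$
\frac{\partial E(x,y)}{\partial x}\dot x+\alpha_1(E_\varepsilon(x,y))+\alpha_2(h(y))\ge0\quad\text{for all }y\in\mathcal C. \tag{3}
$$

The gains $\alpha_1,\alpha_2:\mathbb R\to\mathbb R$ are locally Lipschitz, strictly increasing and zero at zero. We assume that $\alpha_1(s)/s\to a>0$ as $s\downarrow0$. Let $\mathcal U(x)$ be the set of inputs with $\|u\|\le M$ that satisfy (3). On the wall, (3) reads

$$
\frac{\partial E(x,y)}{\partial x}\dot x+\alpha_1(E_\varepsilon(x,y))\ge0\quad\text{for all }y\in\partial\mathcal C. \tag{4}
$$

Conversely, the left side of (4) is $L$-Lipschitz in $y$ on the convex hull of $\mathcal C$, uniformly in $x,u,\varepsilon$. Also $h\ge\operatorname{dist}(\cdot,\partial\mathcal C)/L'$ on $\mathcal C$ for some $L'$. Hence (4) implies (3) if $\alpha_2(s)\ge LL's$ on $h(\mathcal C)$. We then call $\alpha_2$ *steep*.

Given $a'>a$, choose $e_0>0$ with $\alpha_1(s)\le a's$ on $[0,e_0]$. Along a trajectory satisfying (4), for each $y\in\partial\mathcal C$ with $E_\varepsilon(x(0),y)>0$,

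$$
t\mapsto e^{a't}\min\{E_\varepsilon(x(t),y),\,e_0\}\quad\text{is nondecreasing.} \tag{5}
$$

We also use the half-space model of hyperbolic space. Its points are $z=(\zeta,\ell)$ with $\zeta\in\mathbb R^{k}$ and $\ell>0$, and $\xi\in\mathbb R^k$ is identified with $(\xi,0)$. For $z=(\zeta,\ell)$ and $z'=(\zeta',\ell')$, the distance satisfies

$$
\sinh\frac{d_{\mathbb H}(z,z')}2=\frac{|z-z'|}{2\sqrt{\ell\ell'}}, \tag{6}
$$

$$
\sup_{\xi\in\mathbb R^k}\log\frac{|z-\xi|^2}{|z'-\xi|^2}=d_{\mathbb H}(z,z')+\log\frac{\ell}{\ell'}. \tag{7}
$$

Formula (6) is standard [12]. Formula (7) holds because the Busemann function $z\mapsto\log(|z-\xi|^2/\ell)$ is $1$-Lipschitz and decreases at unit rate along geodesics ending at $\xi$. The supremum is reached at the end of the ray from $z$ through $z'$, as a limit if that end is $\infty$.

## III. Passage Through a Bottleneck

### A. Problem Statement

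Suppose that at $x=0$ the body lies in $\mathcal C$ and touches the wall at exactly $N$ points $y_1,\dots,y_N$. Suppose each is a nondegenerate minimum of $E(0,\cdot)$ on $\partial\mathcal C$. Parametrize the wall near $y_i$ by $Y_i(\eta_i)$, with $\eta_i\in\mathbb R^{d-1}$ and $Y_i(0)=y_i$. Put

$$
e_i(x,\eta_i)=E(x,Y_i(\eta_i)),\qquad c_i(x)=\min_{\eta_i}e_i(x,\eta_i)=e_i(x,\eta_i^*(x)).
$$

The *clearances* $c_i$ and the closest points $\eta_i^*$ are smooth near $0$. Evaluating at $(0,0)$, let

$$
p_i=\partial_xe_i,\qquad Q_i=\partial_{\eta}^2e_i\succ0,\qquad R_i=\partial_\eta\partial_xe_i,\qquad G_i(v)=v^TR_i^TQ_i^{-1}R_iv.
$$

Since $d\eta_i^*(0)=-Q_i^{-1}R_i$, the form $G_i$ measures how fast the velocity $v$ moves the $i$-th contact point along the wall. Finally, let

$$
K=\bigcap_i\ker p_i,\qquad \Delta=\operatorname{range}g(0),\qquad V=K\cap\Delta.
$$

**Definition 1 (Bottleneck).** Such a state is a *bottleneck of order* $\nu\in\{1,2,\dots\}$ if the following hold.

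1. The contact forces balance: $\sum\lambda_ip_i=0$ for some $\lambda_i>0$ with $\sum\lambda_i=1$. The restrictions $p_i|_\Delta$ have rank $N-1$.
2. Every nonzero $v\in K$ moves some contact point. That is, $G=\sum\lambda_iG_i$ is positive definite on $K$.
3. Let $S=\sum\lambda_ic_i$. The manifold $\mathcal B=\{c_1=\dots=c_N\}$ has smooth coordinates $(\sigma,\omega)\in\mathbb R\times\mathbb R^{n-N}$, centered at $0$, in which $S=\frac12\sigma^{2\nu}-|\omega|^2$.
4. If $\nu=1$, the Hessian form $H$ of $S$ at $0$ is positive on some vector of $V$. If $\nu\ge2$, then $m=n$.

By part 1, $dS(0)=0$ and $\mathcal B$ is a manifold with tangent space $K$. By the Morse lemma, part 3 with $\nu=1$ says that $H|_K$ is nondegenerate with exactly one positive eigenvalue. Differentiating $c_i$ twice gives

$$
A(v):=\sum_i\lambda_i\,v^T\partial_x^2E(0,y_i)\,v=H(v)+G(v).
$$

For $\nu=1$, define

$$
\kappa^2=\min\{A(v)\mid v\in V,\ H(v)=1\}. \tag{8}
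$$

By part 2, the minimum is attained at some $v_0$, and $\kappa>1$. A linear change of $(\sigma,\omega)$ preserving $\sigma^2-2|\omega|^2$ makes $v_0=\partial/\partial\sigma$ at $0$, and we assume this has been done. For $\nu\ge2$, set $v_0=\partial/\partial\sigma$ at $0$ and $\kappa^2=A(v_0)$. In this case $H(v_0)=0$.

Extend $\sigma$ and $\omega$ smoothly off $\mathcal B$. Fix a sufficiently small ball $\mathcal D$, and then a sufficiently small $\bar c>0$. A state is *clear* if $c_i+\varepsilon>0$ for all $i$, meaning that the shrunken body does not meet the wall. A *passage* is a trajectory $x:[0,T]\to\mathcal D$ of (2) that starts at a clear state, has $S\ge\bar c$ at both ends, and satisfies $\sigma(x(0))<0<\sigma(x(T))$.

**Problem 1.** Determine, as $\varepsilon\to0$, the infimum $T_\varepsilon$ of the durations of passages that satisfy (3) almost everywhere.

For comparison, let $T^{\rm cp}_\varepsilon$ be the same infimum under the *closest-point constraints*

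$$
\dot c_i+\alpha_1(c_i+\varepsilon)\ge0,\qquad i=1,\dots,N. \tag{9}
$$

These are the ordinary CBF constraints for the set of safe configurations. They follow from (4) by taking $y=Y_i(\eta_i^*)$.

**Remark 1.** For $\nu=1$, the constant $\kappa$ does not depend on how the sets are described. The function $h$ enters only through the wall. If $E$ is multiplied by a smooth positive function with value $\gamma_i$ at $(0,y_i)$, then $\lambda_i$ becomes proportional to $\lambda_i/\gamma_i$. The Hessian of $e_i$ on $K\times\mathbb R^{d-1}$ is multiplied by $\gamma_i$, because $de_i$ vanishes on that subspace. Thus $A$ and $H$ change on $K$ by a common factor.

### B. The Constraint as a Hyperbolic Speed Limit

Throughout, $C$ denotes constants independent of $\varepsilon$ and of the trajectory. Write

$$
\ell=\sqrt{2(S+\varepsilon)},\qquad\rho(s)=\sqrt{2\varepsilon+s^{2\nu}},\qquad\chi=(c_i-S)_{i}\in\lambda^\perp,
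$$

and abbreviate $\rho=\rho(\sigma)$. The functions $(\sigma,\omega,\chi)$ form a chart on $\mathcal D$ in which $\mathcal B=\{\chi=0\}$. Since $dS(0)=0$,

$$
S=\tfrac12\sigma^{2\nu}-|\omega|^2+\chi\cdot F,\qquad F\text{ smooth},\quad F(0)=0. \tag{10}
$$

At a clear state, $0<c_i+\varepsilon\le C\ell^2$, so $|\chi|\le C\ell^2$. Then (10) gives

$$
(1+O(|x|))\,\ell^2=\rho^2-2|\omega|^2. \tag{11}
$$

In particular, $|\omega|\le\rho$ and $\ell\le C\rho$. It follows that

$$
x=\sigma v_0+O(\sigma^2+\rho),\qquad |x|\le C(|\sigma|+\sqrt\varepsilon),\qquad\operatorname{dist}(x,K)\le C(|x|^2+\ell^2). \tag{12}
$$

Collect the wall parameters into $\xi=(\sqrt{\lambda_i}\,Q_i^{1/2}\eta_i)_i\in\mathbb R^{N(d-1)}$. Let $\zeta(x)$ be the value of $\xi$ at the closest points. We assign to each clear state the point

$$
z(x)=(\zeta(x),\ell(x))
$$

of hyperbolic space. Its horizontal part records where the contacts are, and its height records the clearance. Taylor expansion gives

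$$
\ell^2=2\varepsilon+H(x)+O(|x|^3),\qquad|z|^2=2\varepsilon+A(x)+O(|x|^3). \tag{13}
$$

Part 2 of Definition 1 and the last bound in (12) give $|x|\le C|z|$. By (5), a passage satisfying (4) stays clear.

**Lemma 1.** *For each $\delta>0$ there are $r>0$ and $C_\delta$ with the following property. Let $\varepsilon\le r^2$, and let a passage of duration $T$ satisfy (4). If $t_0\le\dots\le t_J$ are times with $|x(t_j)|\le r$, and $z_j=z(x(t_j))$, then*

$$
(a+\delta)\,T\ \ge\ \sum_{j=1}^J\big(d_{\mathbb H}(z_{j-1},z_j)-\delta\big)-C_\delta.
$$

*Proof.* Use (5) with $a'=a+\delta$, and put $W(x,\xi)=\sum\lambda_i(e_i(x,\eta_i)+\varepsilon)$. For clear $x$ with $|x|\le r$, and for $|\xi|\le\sqrt r$, expansion about the closest points gives

$$
2W(x,\xi)=\ell^2+(1+O(\sqrt r))\,|\xi-\zeta|^2=(1+O(\sqrt r))\,|z-\xi|^2.
$$

For small $r$, each $e_i+\varepsilon$ here is below $e_0$. Applying (5) at each of the $N$ wall points and summing yields

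$$
|z_{j-1}-\xi|^2\le(1+O(\sqrt r))\,e^{a'(t_j-t_{j-1})}\,|z_j-\xi|^2.
$$

The same inequality holds for $|\xi|>\sqrt r$. Indeed $|z_j|\le Cr$, so both squared distances equal $(1+O(\sqrt r))|\xi|^2$. For small $r$, (7) therefore gives

$$
d_{\mathbb H}(z_{j-1},z_j)+\log\frac{\ell_{j-1}}{\ell_j}\le a'(t_j-t_{j-1})+\delta. \tag{14}
$$

Sum over $j$. The logarithms telescope to $\log(\ell_0/\ell_J)$, and $\ell_J\le1$. At time $0$, some $c_i$ is at least $\bar c$, so (5) gives $\ell_0^2\ge2\lambda_i\min\{\bar c,e_0\}\,e^{-a't_0}$. Hence $-\log\ell_0\le a't_0+C_\delta$, and the claim follows. ∎

The logarithmic term in (14) lets the robot move faster while its clearance grows. Because it telescopes, repeated bursts of this kind gain nothing. The next lemma is used to control sideways motion of a nonholonomic robot.

**Lemma 2.** *Let $\sqrt\varepsilon\le r$, with $r$ sufficiently small. If a passage of duration $T$ satisfies (4), and $|x|\le r$ on an interval $I$, then $\int_I|\dot x|\,dt\le Cr(1+T)$.*

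*Proof.* Consider the finitely many functions $f(t)=e_i(x(t),\eta)+\varepsilon$, where $\eta$ is $0$ or $r$ times a coordinate vector. On $I$ they satisfy $0<f\le Cr^2$ and $\dot f\ge-Cr^2$. Each therefore has total variation at most $Cr^2(1+T)$.

The function with $\eta=0$ has derivative $(p_i+O(r))\dot x$. Subtracting it from the others and dividing by $r$ gives the entries of $(R_i+O(r))\dot x$. By part 2 of Definition 1, the map $v\mapsto(p_iv,R_iv)_i$ is injective. Thus $|\dot x|\le Cr^{-1}\sum_f|\dot f|$, and integration completes the proof. ∎

**Theorem 1.** *At a bottleneck of order $\nu$, for any input bound $M$ and any gain $\alpha_2$,*

$$
\liminf_{\varepsilon\to0}\ \frac{a\,T_\varepsilon}{I_\nu(\varepsilon)}\ \ge\ \kappa.
$$

*Proof.* Fix $\theta>0$ and $\delta>0$, and consider a passage satisfying (4). The terms $o(1)$ below refer to $\varepsilon\to0$ and are uniform over passages.

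*Case $\nu=1$.* Let $\Lambda=\log(1/\varepsilon)$. We may assume $T\le\Lambda^2$. Choose a time $t_*$ with $\sigma=0$. By (12), $|x|$ and $|z|$ are $O(\sqrt\varepsilon)$ at that time.

Set $r_j=\Lambda\sqrt\varepsilon\,e^{j\theta}$ for $0\le j\le J$, where $J$ is the largest index with $r_J\le\Lambda^{-3}$. Then $2J\theta\sim\Lambda$. Since $|z|\ge\sqrt{2\bar c}$ at both ends, there is a last time $t_j^-<t_*$ and a first time $t_j^+>t_*$ at which $|z|=r_j$.

Between $t_j^-$ and $t_j^+$ we have $|x|\le Cr_j$. Since $g$ is smooth with full column rank, $\operatorname{dist}(\dot x,\Delta)\le C|x||\dot x|$. Integrating from $t_*$ and using Lemma 2,

$$
\operatorname{dist}(x(t_j^\pm),\Delta)\le C\sqrt\varepsilon+Cr_j^2(1+T)\le Cr_j/\Lambda.
$$

Together with (12), this gives $\operatorname{dist}(x(t_j^\pm),V)\le Cr_j/\Lambda$.

The form $A-\kappa^2H$ is nonnegative on $V$. Where $H>0$ this is (8), and elsewhere it follows from $G\ge0$ and $\kappa>1$. Hence (13) gives $|z|^2-\kappa^2\ell^2\ge-Cr_j^2/\Lambda$ at $t_j^\pm$, that is,

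$$
\ell\le(1+o(1))\,r_j/\kappa.
$$

By (6), the points at times $t_{j-1}^\pm$ and $t_j^\pm$ are at a distance $d_{\mathbb H}$ with

$$
\sinh\frac{d_{\mathbb H}}2\ge(\kappa-o(1))\,\frac{r_j-r_{j-1}}{2\sqrt{r_jr_{j-1}}}=(\kappa-o(1))\sinh\frac\theta2.
$$

Apply Lemma 1 to the times $t_J^-<\dots<t_0^-<t_0^+<\dots<t_J^+$. The middle step contributes at least $-\delta$, so

$$
\liminf\frac{(a+\delta)T_\varepsilon}{\Lambda}\ge\frac{2\operatorname{arsinh}(\kappa\sinh(\theta/2))-\delta}{\theta}.
$$

Let $\delta\to0$ and then $\theta\to0$. The right side tends to $\kappa$.

*Case $\nu\ge2$.* Here $G(v_0)=\kappa^2$, so $\mathbf n=d\zeta(0)v_0/\kappa$ is a unit vector. Put $\tau=\mathbf n\cdot\zeta/\kappa$. By (12), $\tau=\sigma+O(\sigma^2+\sqrt\varepsilon)$ at clear states.

Let $s_\varepsilon=(2\varepsilon)^{1/(2\nu)}$, so that $\sqrt\varepsilon=o(s_\varepsilon)$, and fix $L>0$. Where $|\tau|\le2Ls_\varepsilon$, we have $\sigma=\tau+o(s_\varepsilon)$ and $|x|=o(1)$. There (11) gives $\ell\le(1+o(1))\rho(\tau)$.

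Define $\tau_0=-Ls_\varepsilon$ and $\tau_j=\tau_{j-1}+\theta\rho(\tau_{j-1})$, stopping at the first $J$ with $\tau_J\ge Ls_\varepsilon$. Each step has length $O(\sqrt\varepsilon)=o(s_\varepsilon)$. So $\rho$ varies by a factor $1+o(1)$ over a step, and

$$
J\theta\sim\int_{-Ls_\varepsilon}^{Ls_\varepsilon}\frac{ds}{\rho(s)}\sim\gamma_LI_\nu,\qquad\text{where }\gamma_L\to1\text{ as }L\to\infty.
$$

At the two ends of the passage, (11) bounds $|\sigma|$ away from zero. Thus $\tau$ starts below $\tau_0$ and ends above $\tau_J$. Let $t_j$ be the first time at which $\tau=\tau_j$. Since $|z_j-z_{j-1}|\ge\kappa\theta\rho(\tau_{j-1})$, formula (6) gives

$$
\sinh\big(d_{\mathbb H}(z_{j-1},z_j)/2\big)\ge\kappa\theta/2-o(1).
$$

Lemma 1 now yields

$$
\liminf\frac{(a+\delta)T_\varepsilon}{I_\nu}\ge\gamma_L\,\frac{2\operatorname{arsinh}(\kappa\theta/2)-\delta}{\theta}.
$$

Let $\delta\to0$, then $\theta\to0$, then $L\to\infty$. ∎

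**Remark 2.** Theorem 1 also applies to the sum-of-squares controller of [2], at every degree, because its inputs satisfy (3).

## IV. Time-Optimal Controllers

### A. A Matching Upper Bound

The fastest motion divides the available clearance among the contacts according to how quickly each one slides. Fix $0<\delta\le\frac12$, and put $a'=(1-\delta)a$ and $\mu=G(v_0)>0$. Define

$$
w_i=\frac{G_i(v_0)+\delta}{\mu+\delta},\qquad\psi_i=c_i+\varepsilon-w_i(S+\varepsilon).
$$

Then $\sum\lambda_iw_i=1$, the vector $\psi$ lies in $\lambda^\perp$, and $d\psi(0)=(p_i)_i$. We prescribe the speed

$$
q=a'\beta\rho,\qquad\frac1\beta=\sqrt{\rho'^2+\mu+2\delta}-\rho'.
$$

Thus $\beta$ is the positive root of $2\rho'\beta+1=(\mu+2\delta)\beta^2$.

Since $|\rho'(s)|\le\nu|s|^{\nu-1}$, near $s=0$ the factor $\beta$ is bounded above and away from zero, and $\rho'^2\le H(v_0)+\delta$. The function $\rho'/\rho$ is odd. So, for small $r$,

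$$
\int_{-r}^{r}\frac{ds}{q(s)}\le\frac{\sqrt{\kappa^2+3\delta}}{a'}\,I_\nu(\varepsilon). \tag{15}
$$

**Lemma 3.** *Given $\delta$ and $C_1$, there is $r>0$ such that the following holds for $\varepsilon\le r^2$. Let $x$ be clear, with $|x|\le r$ and $|\omega|\le C_1\rho^2$. Then every velocity $\dot x$ with*

$$
\dot\sigma=q,\qquad\dot\psi=-a'\psi,\qquad|\dot\omega|\le C_1\rho^2
$$

*satisfies (4). Moreover, $\dot x=q(v_0+o(1))$ as $r\to0$.*

*Proof.* Here $o(1)$ refers to $r\to0$. By (11), $\ell^2=(1+o(1))\rho^2$, so $\chi$ and $\psi$ are $O(\rho^2)$. We have

$$
\dot\chi=\dot\psi+(w-\mathbf 1)\dot S,\qquad\dot S=O(|x||\dot x|),
$$

and hence $|\dot x|=O(\rho)$. Differentiating (10) gives $\dot S=\rho\rho'q+O(\rho^3)+o(1)|\dot\chi|$. Combining the two relations,

$$
\dot S=\rho\rho'q+o(\rho^2),\qquad\dot\chi=O(\rho^2),\qquad\dot x=q(v_0+o(1)).
$$

By the choice of $\beta$,

$$
\dot S+a'(S+\varepsilon)=\frac{a'\rho^2}{2}\big(2\rho'\beta+1+o(1)\big)=\frac{q^2}{2a'}\big(\mu+2\delta+o(1)\big).
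$$

Since $\dot\psi_i+a'\psi_i=0$, for small $r$ we obtain

$$
\dot c_i+a'(c_i+\varepsilon)=w_i\big(\dot S+a'(S+\varepsilon)\big)\ge\frac{q^2}{2a'}\big(G_i(v_0)+\delta\big). \tag{16}
$$

Now take a wall point with $|\eta_i|\le r_1$, and write $\tilde\eta=\eta_i-\eta_i^*(x)$. With $o(1)$ now referring to $r,r_1\to0$,

$$
\begin{aligned}
\partial_xe_i\,\dot x+a'(e_i+\varepsilon)&\ge\dot c_i+a'(c_i+\varepsilon)+q\,\tilde\eta^T(R_iv_0+o(1))+\tfrac{a'}2(1-o(1))\,\tilde\eta^TQ_i\tilde\eta\\
&\ge\dot c_i+a'(c_i+\varepsilon)-\frac{q^2}{2a'}\big(G_i(v_0)+o(1)\big).
\end{aligned}
$$

By (16), this is nonnegative when $r$ and $r_1$ are small. Also $\alpha_1(s)\ge a's$ for small $s\ge0$, so (4) holds at these points.

Fix such an $r_1$. On the rest of the wall, $E$ stays bounded away from zero as $r\to0$, while $\dot x\to0$. So (4) holds there as well. ∎

**Theorem 2.** *At a bottleneck of order $\nu$, if $\alpha_2$ is steep, then as $\varepsilon\to0$,*

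$$
T_\varepsilon\sim\frac\kappa a\,I_\nu(\varepsilon),\qquad T_\varepsilon^{\rm cp}\sim\frac1a\log\frac1\varepsilon.
$$

*Proof.* We first construct a path. The map $(d\sigma,d\psi)$ sends $\Delta$ onto $\mathbb R\times\lambda^\perp$ at $0$, and it sends $v_0\in\Delta$ to $(1,0)$. Hence there is a smooth vector field $X=g\bar u$ near $0$ with

$$
X(0)=v_0,\qquad d\sigma\,X=1,\qquad d\psi\,X=0.
$$

When $\nu\ge2$, we also require $d\omega\,X=0$, which is possible because $m=n$.

Follow $X$ in both directions from the point where $\sigma=\omega=\psi=0$. This point is within $O(\varepsilon)$ of $0$. We obtain a curve parametrized by $\sigma=s\in[-s_0,s_0]$, on which $\psi=0$. The weights lie in the compact simplex $\{w\ge0,\ \sum\lambda_iw_i=1\}$, so $s_0$ can be chosen independently of $\delta$ and of small $\varepsilon$.

For $\nu\ge2$, we have $\omega=0$ on the curve. For $\nu=1$, we have $|x|\le C\rho$ and $d\omega\,X=O(|x|)$. In both cases,

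$$
\omega=O(\rho^2),\qquad d\omega/ds=O(\rho).
$$

On the curve, $\chi=(w-\mathbf 1)(S+\varepsilon)$. For small $s_0$, (10) then gives $S+\varepsilon\ge\rho^2/4$. So the curve is clear, since $c_i+\varepsilon=w_i(S+\varepsilon)$. Its ends have $S\ge\bar c$ when $\bar c<s_0^{2\nu}/4$ and $\varepsilon$ is small.

*Ec-CBF.* On a small interval $|s|\le r$, traverse the curve with $\dot s=q$. By Lemma 3 this satisfies (4) and the input bound. Since $\alpha_2$ is steep, it satisfies (3).

For $r\le|s|\le s_0$, the function $E_\varepsilon$ is bounded below on the wall by a positive constant independent of $\varepsilon$. A small constant speed is admissible there. By (15),

$$
T_\varepsilon\le\frac{\sqrt{\kappa^2+3\delta}}{(1-\delta)a}\,I_\nu+C_\delta.
$$

Letting $\delta\to0$ and using Theorem 1 proves the first claim.

*Closest points.* In any passage satisfying (9), some $c_i$ starts at or above $\bar c$. By (11), $c_i+\varepsilon\le C\varepsilon$ when $\sigma=0$. The comparison behind (5), applied to (9), gives $\liminf aT^{\rm cp}_\varepsilon/\log(1/\varepsilon)\ge1$.

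For the reverse inequality, use the curve above with $w=\mathbf 1$. On it, every $c_i+\varepsilon$ equals $P=\frac12\rho^2-|\omega|^2$, and $P'=\rho\rho'+O(\rho^3)$. On a small interval $|s|\le r$, choose

$$
\frac1{\dot s}=\frac1{q_0}+\frac{(P')_-}{a'P},
$$

where $q_0$ is a small constant and $(\cdot)_-$ denotes the negative part. Use a small constant speed elsewhere. Then (9) and the input bound hold. Since $(P')_-/P=2(\rho')_-/\rho+O(\rho)$, the duration is at most $\log(1/\varepsilon)/a'+C_\delta$. Let $\delta\to0$. ∎

**Remark 3.** The time $(\kappa/a)I_\nu$ is that of a particle of mass $\kappa^2/a^2$ whose kinetic energy at position $s$ equals the best available clearance $\varepsilon+\frac12s^{2\nu}$. In this sense the Ec-CBF gives inertia to a kinematic robot.

### B. The Minimally Invasive Quadratic Program

Given a nominal controller $k$, the controller proposed in [2] is

$$
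u_{\rm QP}(x)=\operatorname*{arg\,min}_{u\in\mathcal U(x)}\|u-k(x)\|^2.
$$

It does no planning. Nevertheless, it is asymptotically time-optimal when $n=m=N$. This includes a translating planar body between two walls.

**Theorem 3.** *Consider a bottleneck of order $\nu$ with $n=m=N$, and let $\alpha_2$ be steep. Let $k$ be continuous, with $k(0)^Tu_0>0$, where $u_0=g(0)^{-1}v_0$. For each sufficiently small $s_1>0$ and all small $\varepsilon$, closed-loop solutions exist from every clear state with $\sigma=-s_1$. Each of them reaches $\sigma=s_1$, and does so in time $(1+o(1))(\kappa/a)I_\nu(\varepsilon)$, uniformly as $\varepsilon\to0$.*

*Proof.* At a clear state, $u=0$ satisfies (4) and the input bound strictly. The compact convex set $\mathcal U(x)$ therefore varies continuously, and so does $u_{\rm QP}$. Solutions exist by Peano's theorem and remain clear by (5). By (12), they stay near $0$ while $|\sigma|\le s_1$.

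Since $n=N$, there is no coordinate $\omega$, and $(\sigma,\psi)$ is a chart. Lemma 3 thus provides an input $\hat u=q(u_0+o(1))$ in $\mathcal U(x)$ at every clear state with $|x|\le r$. Here $o(1)$ refers to $r\to0$, with $\varepsilon\le r^2$.

Let $u=u_{\rm QP}(x)$ and $\dot x=g(x)u$. By (9),

$$
\dot\chi_i=\dot c_i-\dot S\ge-C(\rho^2+|x||\dot x|).
$$

Because $\sum\lambda_i\dot\chi_i=0$, it follows that $|\dot\chi|\le C(\rho^2+|x||\dot x|)$. Consequently,

$$
u=\dot\sigma\,(u_0+o(1))+O(\rho^2).
$$

Minimality gives $\|u-k\|^2\le\|\hat u-k\|^2$, and hence

$$
k^Tu\ge k^T\hat u-\tfrac12\|\hat u\|^2=q\,\big(k(0)^Tu_0+o(1)\big).
$$

The last two displays imply $\dot\sigma\ge(1-\delta)q$ once $r$ is small enough.

Apply this first with $\delta=\frac12$ to choose $s_1$. Then $\dot\sigma\ge\rho/C$ throughout $|\sigma|\le s_1$, so every solution reaches $s_1$. For any smaller $\delta$, the time spent outside the corresponding neighborhood is bounded independently of $\varepsilon$. By (15), the total time is at most

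$$
\frac{\sqrt{\kappa^2+3\delta}}{(1-\delta)^2a}\,I_\nu+C_\delta.
$$

Finally, (11) shows that the solution is a passage for $\bar c=s_1^{2\nu}/8$, so Theorem 1 gives the matching lower bound. ∎

## V. Case Studies

In both studies, $\alpha_2$ is steep.

### A. Case Study 1: A Disc in a Doorway

Let $\dot x=u$ in the plane, with $E=|x-y|^2-r^2$. The wall is symmetric about the horizontal axis and touches the disc at $(0,\pm r)$. Then $\lambda=(\frac12,\frac12)$, $\mathcal B=\{x_2=0\}$ and $A(v)=2|v|^2$.

For round posts of radius $R$, the quadratic part of $e_i$ on $\mathcal B$ is $(x_1-\eta)^2+(r/R)\eta^2$. Thus $S=\frac{r}{r+R}x_1^2+O(|x_1|^3)$, and

$$
T_\varepsilon\sim\frac1a\sqrt{1+\frac Rr}\;\log\frac1\varepsilon.
$$

For flat posts $y_2=\pm(r+\gamma y_1^4+O(|y_1|^5))$ with $\gamma>0$, such as the sides of fourth-order superellipses, we have $S=2r\gamma x_1^4+O(|x_1|^5)$. Hence $\nu=2$, $\kappa=(r\gamma)^{-1/4}$, and

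$$
T_\varepsilon\sim\frac{\Gamma(1/4)^2}{2\sqrt\pi}\cdot\frac1{a\,(2r\gamma\varepsilon)^{1/4}}.
$$

In both cases, the closest-point constraints need only $\log(1/\varepsilon)/a$. By Theorem 3, the QP controller attains the displayed times for any constant nominal input with $k_1>0$.

A larger body can pass sooner. Return to the round posts, and replace the disc by the ellipse

$$
E=(x_1-y_1)^2/L^2+(x_2-y_2)^2-r^2,\qquad L>1,
$$

assuming it still fits in $\mathcal C$. It contains the disc for every $\varepsilon$. Yet the same computation gives the smaller constant $\kappa^2=1+R/(L^2r)$.

### B. Case Study 2: A Unicycle Turning Around

Let the body be an ellipse with center $(x_1,x_2)$, heading $\phi$, and semi-axes $l_1>l_2$, the longer one along the heading. Take $E$ to be its standard quadratic form minus one. The center lies a distance $b\ge0$ ahead of the axle, so

$$
\dot x_1=u_1\cos\phi-bu_2\sin\phi,\qquad\dot x_2=u_1\sin\phi+bu_2\cos\phi,\qquad\dot\phi=u_2.
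$$

The room is $h=1-y_1^2/l_1^2-y_2^2/l_3^2$, with $l_3>l_1$. At the state $0$, the body spans the room exactly and touches it at $(\pm l_1,0)$.

Here $K=\{x_1=0\}$, and $V$ is spanned by $(x_1,x_2,\phi)=(0,b,1)$. With $\eta=y_2$, the quadratic parts of the two contact functions on $K$ are

$$
e_\pm=(l_2^{-2}-l_1^{-2})(\eta-x_2\mp l_1\phi)^2+\frac{(\eta-x_2)^2}{l_1^2}-\frac{\eta^2}{l_3^2}.
$$

Their minimizers in $\eta$ are independent linear functions of $(x_2,\phi)$, so part 2 of Definition 1 holds. Averaging over the two signs gives

$$
\tfrac12A=\Big(\frac{l_1^2}{l_2^2}-1\Big)\phi^2+\frac{x_2^2}{l_2^2},\qquad
\tfrac12H=\Big(\frac{l_1^2}{l_2^2}-1\Big)\frac{l_1^{-2}-l_3^{-2}}{l_2^{-2}-l_3^{-2}}\,\phi^2-\frac{x_2^2}{l_3^2-l_2^2}.
$$

For $b=0$, we obtain

$$
\kappa^2=\frac{l_2^{-2}-l_3^{-2}}{l_1^{-2}-l_3^{-2}}.
$$

As the room becomes long, the slowdown $\kappa$ tends to the aspect ratio $l_1/l_2$ of the body.

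The nonholonomic constraint matters when $b>0$. For the $1.5\times1$ ellipse used in [2], with $l_3=2$,

$$
\kappa^2=\frac{135+108\,b^2}{35-36\,b^2},\qquad 0\le b<\frac{\sqrt{35}}6.
$$

This gives $\kappa\approx1.96$ at $b=0$ and $\kappa\approx2.50$ at $b=\frac12$. A fully actuated body has $\kappa\approx1.96$.

## VI. Concluding Remarks

We have found the leading term of the least time in which an Ec-CBF lets a driftless robot through a bottleneck satisfying Definition 1. Compared with closest-point constraints, the Ec-CBF loses an explicit geometric factor when the gap opens quadratically. When the gap is flatter and the robot is fully actuated, the time grows as a power of $1/\varepsilon$ rather than as its logarithm.

The results do not cover bodies with corners, non-isolated bottlenecks such as straight corridors, or motions that move no contact point, such as the rotation of a disc. They also do not cover non-Lipschitz gains, gains optimized online as in [3], or the sampling-based controller of [2].

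## References

[1] A. D. Ames, X. Xu, J. W. Grizzle, and P. Tabuada, "Control barrier function based quadratic programs for safety critical systems," *IEEE Trans. Automatic Control*, vol. 62, no. 8, 2017.

[2] M. Srinivasan, M. Abate, G. Nilsson, and S. Coogan, "Extent-compatible control barrier functions," arXiv:2001.07210, 2020.

[3] M. H. Cohen, P. Ong, P. Mestres, and A. D. Ames, "Safety filtering with an infinite number of constraints," arXiv:2604.15477, 2026.

[4] A. Thirugnanam, J. Zeng, and K. Sreenath, "Duality-based convex optimization for real-time obstacle avoidance between polytopes with control barrier functions," arXiv:2107.08360, 2021.

[5] Y.-H. Chen, S. Liu, W. Xiao, M. Otte, and C. Belta, "GJK-CBF: Control barrier functions for convex rigid body collision avoidance on SE(3)," arXiv:2610.04910, 2026.

[6] Ö. Arslan and N. Atanasov, "Control barrier corridors: From safety functions to safe sets," arXiv:2603.06494, 2026.

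[7] A. Coker and L. Cui, "Exact-Safe MPPI: Safety-aware sampling with nonsmooth control barrier functions," arXiv:2610.07369, 2026.

[8] S. Jang, S. Ceron, and W. Xiao, "Per-agent-safe navigation of globally driven robot collectives via affine field design," arXiv:2611.17859, 2026.

[9] E. Rimon and J. W. Burdick, "Mobility of bodies in contact, Part I: A 2nd-order mobility index for multiple-finger grasps," *IEEE Trans. Robotics and Automation*, vol. 14, no. 5, 1998.

[10] D. J. Montana, "The kinematics of contact and grasp," *Int. J. Robotics Research*, vol. 7, no. 3, 1988.

[11] A. F. Beardon, "The Apollonian metric of a domain in $\mathbb R^n$," in *Quasiconformal Mappings and Analysis*, Springer, 1998.

[12] A. F. Beardon, *The Geometry of Discrete Groups*, Springer, 1983.
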